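# The Cost of Sample Replication in Training Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training procedures for quantum neural networks (QNNs) often ask for several exact copies of each sample, which the no-cloning principle denies them. Heidari, Grama and Szpankowski showed that stochastic gradient descent can work without such replicas. We determine how far this conclusion extends to arbitrary procedures, including those that need their replicas to be identical pure states. We construct a channel that acts jointly on $n$ unreplicated samples and outputs, up to trace distance $\epsilon$, a set of $s$ independent pure samples with $k$ replicas each. Under the distribution of the new samples, every predictor has exactly its original risk. We prove that: (i) $n=(1+\eta)sk+O_\eta(k^2)$ suffices in every dimension, if the label probabilities are bounded below and $k$ exceeds a threshold polynomial in $1/\eta$ and $\log(s/\epsilon)$; (ii) in dimension at least $3sk$, every such channel with $\epsilon\le1/4$ needs $n\ge sk$ and $n=\Omega(k^2)$; and (iii) replicas give a quadratic saving on a promise classification problem whose target excess risk is inversely proportional to the dimension. Under the conditions of (i), replication is therefore asymptotically free when $k=o(s)$.

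## 1 Introduction

A classical learner can read a training sample as often as it likes. A quantum learner generally disturbs a sample by measuring it, and it cannot make a spare copy first. Many proposals for learning from quantum data therefore assume that each sample comes with replicas [5]. Heidari, Grama and Szpankowski [13] questioned whether this assumption is physically realizable. They gave a randomized gradient method that uses each sample once. For convex losses, they compared it with a replicated gradient method at an equal number of copies, and their bounds favor it for networks of moderate size.

This raises a question about all training procedures. Suppose that a procedure succeeds with $s$ samples and $k$ replicas of each. How many unreplicated samples are needed to do as well?

If the procedure also works for mixed samples, the answer is easy. Different samples with the same label are copies of one mixed state, the class average, so it suffices to sort the data by label. This covers gradient estimation by repeated measurement.

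Sorting fails for procedures that exploit purity, such as pure-state tomography [12] and pure-state shadow estimation [9]. Replicas of a pure state lie in the symmetric subspace. In high dimension, $k$ independent samples can pass a test for this subspace with probability only about $1/k!$. One might therefore expect replicas to be far more valuable than fresh samples.

We show that their extra value is at most quadratic. The given samples cannot be copied, but training does not require those particular samples. Any distribution with the same risk function serves equally well, and replicated samples from one such distribution can be manufactured.

### Main Contributions

We make three contributions:

(i) We construct a channel that converts $(1+\eta)sk+O(k^2/(\pi\eta^5))$ unreplicated samples into $s$ independent pure samples with $k$ replicas each (Theorem 1). Here $\pi$ is a lower bound on the label probabilities, and $k$ must exceed a polylogarithmic threshold. The cost does not depend on the dimension or on the spectrum of the data. This removes replication from any training procedure, with no convexity assumption (Corollary 1).

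(ii) We give a promise classification problem in dimension $N$, with target excess risk $8/N$, that needs $O(N)$ copies with replication and $\Omega(N^2)$ without it (Theorem 2).

(iii) We show that, in dimension at least $3sk$, both terms in the conversion cost are necessary and the leading constant on $sk$ is optimal (Theorem 3).

The construction rests on the following idea. If the average state has rank $m$, one can purify it with an $m$-dimensional register. Measuring that register steers the sample to a given member of an ensemble with probability about $1/m$, so $k$ replicas cost about $km$ samples. The true rank may be exponentially large, but $n$ copies behave almost as if it were $O(\sqrt n)$. Setting $m\approx\sqrt n$ gives $n\approx k^2$.

The main difficulty is that a purifying register that is too small does not produce copies of any purification. We overcome this with a family of protocols that are exactly consistent from one value of $m$ to the next.

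### Related Results

Later work on QNN training reduces the number of copies spent on gradients, by classical shadows [14] or by gentle measurements [1]. These results concern particular estimation tasks and do not supply replicas to an arbitrary learner.

The closest work is the random purification channel of Tang, Wright and Zhandry [20]; see also [6]. It turns copies of a mixed state into copies of a pure state in a *larger* space. Our samples must stay in the input space of the learner, and many independent ones are needed. Purification followed by steering [15] gives a cost that grows with the rank.

Pelecanos, Spilecki, Tang and Wright [18] introduced the idea of shrinking the purifying register to the height of the observed Young diagram, and used it to build tomography estimators. Grier, Liu and Mahajan [8] used symmetries within the rows of the diagram for classical shadows. These works control moments of specific estimators, whereas we need the entire output state in trace distance. Our ensemble is a modification of the Scrooge, or Gaussian adjusted projected, ensemble [16, 7].

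Known impossibility results concern different tasks. Cloning pure states [22] or mixed states [4, 17] has a cost that grows with the dimension. Du et al. [3] show that cloning the members of a *given* ensemble is exponentially costly, even from copies of its purification. Our channel creates no additional systems and is free to change the ensemble.

The proof of Lemma 5 follows the moment method for tomography lower bounds used in [11, 19].

## 2 Model

### Replicated and Unreplicated Data

Let $H=\mathbb C^N$ and let $\mathcal Y$ be a finite label set. As in [13], samples $(\rho,y)$ are drawn independently from an unknown distribution $D$. We call $D$ *pure* if $\rho$ is almost surely pure. Write $\pi_y$ for the probability of label $y$, and let $\rho_y=\mathbb E[\rho\mid y]$. A predictor is a measurement $M=\{M_{\hat y}\}$, such as a QNN followed by its readout. Its risk for a loss $\ell$ is

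$$L_D(M)=\sum_{y,\hat y}\ell(y,\hat y)\,\pi_y\operatorname{tr}(M_{\hat y}\rho_y).$$

Two distributions are *equivalent* if they have the same $\pi_y$ and $\rho_y$. They then assign the same risk to every predictor, for every loss. A sample with $k$ replicas is the state

$$\omega_k(D)=\mathbb E_{(\rho,y)\sim D}\big[\,|y\rangle\langle y|\otimes\rho^{\otimes k}\big].$$

Throughout, $0<\pi\le1/|\mathcal Y|$ is a known lower bound on all the $\pi_y$. Distance between states means half the trace norm of their difference.

**Definition 1.** An *$(s,k,\epsilon)$-replicator with $n$ inputs* is a quantum channel $\mathcal R$ with the following property. For every $D$ with $\min_y\pi_y\ge\pi$, there is a pure $D'$ equivalent to $D$ such that $\mathcal R(\omega_1(D)^{\otimes n})$ is within distance $\epsilon$ of $\omega_k(D')^{\otimes s}$.

### Tools

The letters $c,C$ denote positive absolute constants that may change from line to line. We use standard Chernoff, Bernstein, net and Gaussian matrix bounds [21], together with three known facts.

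**Fact 1 (Schur–Weyl duality; see [2, 10]).** We have $H^{\otimes n}=\bigoplus_\lambda V_\lambda\otimes[\lambda]$, where $\lambda$ ranges over Young diagrams with $n$ boxes and height $\operatorname{ht}(\lambda)\le N$.

(a) The operators $B^{\otimes n}$ span the algebra $\bigoplus_\lambda\operatorname{End}(V_\lambda)\otimes I$.

(b) If $P$ is a projector of rank $r$, the normalized trace of $P^{\otimes n}$ on block $\lambda$ is
$$f_\lambda=\prod_{(i,j)\in\lambda}\frac{r+j-i}{N+j-i}.$$
It is nonzero exactly when $\operatorname{ht}(\lambda)\le r$.

(c) The representation $V_\lambda\otimes H$ contains only diagrams obtained by adding one box to $\lambda$.

(d) Measure $\lambda$ on $\rho^{\otimes n}$, and consider a word of $n$ independent letters drawn from the spectrum of $\rho$. The first row $\lambda_1$ is distributed as the length of the word's longest weakly increasing subsequence. The height is distributed as the length of its longest strictly decreasing subsequence.

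For $Y\in\mathbb C^{N\times m}$, write $|Y\rangle=\sum_{x,a}Y_{xa}|x\rangle|a\rangle$.

**Fact 2 (Random purification [20, 18]).** For all $N,m,n$ there is a channel from $H^{\otimes n}$ to $(H\otimes\mathbb C^m)^{\otimes n}$ that maps $\rho^{\otimes n}$ to $\mathbb E_U|YU\rangle\langle YU|^{\otimes n}$ for every state $\rho=YY^\dagger$ with $Y\in\mathbb C^{N\times m}$. Here $U$ is Haar distributed on $U(m)$.

We assume nothing about the output of this channel on states of rank greater than $m$.

**Fact 3 (Estimation and cloning [12, 22]).** There is a measurement on $k$ copies of an unknown pure state in $\mathbb C^N$ whose estimate has mean squared overlap $(k+1)/(k+N)$ with that state. For $n<K$, every channel that maps $n$ copies of a Haar-random pure state $\psi$ to $K$ systems passes the test $\psi^{\otimes K}$ with probability at most $\binom{N+n-1}{n}/\binom{N+K-1}{K}$.

## 3 Synthesizing Replicas

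We first ignore the labels, so that the input consists of copies of one unknown state $\rho$. Fix $0<\theta\le1/100$ and $0<\epsilon\le1/2$. Let $p$ be an integer such that

$$p\ge C_0\theta^{-2}\log(s/\epsilon)\qquad\text{and}\qquad k\ge p^8,\tag{1}$$

where $C_0$ is a sufficiently large constant. Set

$$\tau=p^5,\qquad \kappa=\frac{k}{1-4\theta},\qquad S=\lceil(1+6\theta)s\rceil+p.$$

### Replicas from an Ideal Source

For a positive semidefinite operator $A$, the *ideal source* holds hidden independent matrices $X_1,\dots,X_S\in\mathbb C^{N\times p}$. Their columns are independent centered complex Gaussian vectors with covariance $A$.

A *probe* is a pair $(j,z)$ with $z\in\mathbb C^p$. It returns a $\operatorname{Poisson}(\|X_jz\|^2)$ number of copies of the pure state proportional to $X_jz$. Given the hidden matrices, each probe is answered independently.

We use $p$ columns per matrix because the norm of a single Gaussian vector need not concentrate. The first round of the following algorithm finds combinations of columns whose norms are close to one.

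**Algorithm 1 (Replica synthesis).**

1. *First round.* For each $j\le S$, probe $\sqrt\tau(e_a+i^le_b)$ for all $a,b\le p$ and $l\in\{0,1,2,3\}$. Keep only the counts $J_{abl}$. Let $\widehat\Gamma_j$ be the Hermitian part of the matrix with entries $\frac1{4\tau}\sum_l i^{-l}J_{abl}$.
2. *Second round.* For each $j$, choose by a fixed rule a unitary $W_j$ whose columns are eigenvectors of $\widehat\Gamma_j$. Draw a vector $\xi_j$ of $p$ independent uniform phases and put $z_j=W_j\xi_j/\sqrt p$. Probe $\sqrt\kappa\,z_j$ and let $J_j$ be the count.
3. If $|J_j/\kappa-1|\le4\theta$, accept $j$ with probability $J_j/((1+4\theta)\kappa)$. Otherwise reject $j$.
4. Output $k$ second-round copies from each of the first $s$ accepted indices. If fewer than $s$ indices are accepted, output a fixed state.

An accepted index has $J_j\ge(1-4\theta)\kappa=k$, so the last step is well defined.

**Lemma 1.** *For every state $\rho$ there is a probability measure $\mu_\rho$ on pure states with mean $\rho$, depending only on $\rho$ and $p$, with the following property. Under (1), the output of Algorithm 1 on the ideal source with $A=\rho$ is within $\epsilon/2$ of $\big(\int\psi^{\otimes k}d\mu_\rho\big)^{\otimes s}$.*

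*Proof.* The indices $j$ behave independently and identically, so we fix one and drop the subscript. Let $\Gamma=X^\dagger X$ and $Q=z^\dagger\Gamma z$, and let $\psi$ be the pure state proportional to $Xz$. Define

$$\mu_\rho(F)=\mathbb E\big[Q\,\mathbf 1\{\psi\in F\}\big]=\mathbb E\big[(J/\kappa)\,\mathbf 1\{\psi\in F\}\big].$$

Given $X$ and $W$, we have $\mathbb E_\xi[zz^\dagger]=I/p$. Therefore

$$\int\psi\,d\mu_\rho=\mathbb E[Xzz^\dagger X^\dagger]=\frac1p\,\mathbb E[XX^\dagger]=\rho.$$

Taking traces shows that $\mu_\rho$ is a probability measure.

Next we bound the probability of the event $\mathcal B=\{|J/\kappa-1|>4\theta\}$. The variable $\operatorname{tr}\Gamma/p$ is a weighted average of independent standard exponentials, with all weights at most $1/p$. By Bernstein's inequality, it is within $\theta$ of $1$ except with probability $2e^{-c\theta^2p}$.

On this event, each first-round count has conditional mean at most $8p\tau$. All $4p^2$ counts are then within $\tau\theta/p$ of their conditional means, except with probability $8p^2e^{-\theta^2p^2/18}$. The polarization identity

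$$\Gamma_{ab}=\frac14\sum_l i^{-l}\|X(e_a+i^le_b)\|^2$$

shows that every entry of $\widehat\Gamma-\Gamma$ then has modulus at most $\theta/p$. Hence $\|\widehat\Gamma-\Gamma\|\le\theta$.

The vector $z$ has norm one and satisfies $z^\dagger\widehat\Gamma z=\operatorname{tr}\widehat\Gamma/p$ for every choice of phases. Thus $|Q-1|\le3\theta$. Finally, $|J/\kappa-Q|\le\theta$ except with probability $2e^{-c\theta^2\kappa}$. Altogether, $\Pr(\mathcal B)\le5e^{-c\theta^2p}$.

Averaging over the phases gives $\mathbb E_\xi Q^2\le((\operatorname{tr}\Gamma)^2+\operatorname{tr}\Gamma^2)/p^2$. Since $\mathbb E(\operatorname{tr}\Gamma/p)^2\le2$, we get $\mathbb E(J/\kappa)^2=\mathbb EQ^2+1/\kappa\le5$. By Cauchy–Schwarz and (1),

$$\beta:=\mathbb E[(J/\kappa)\mathbf 1_{\mathcal B}]\le\frac{\epsilon}{8s}.$$

Conditioned on acceptance, $\psi$ has the law

$$F\mapsto\frac{1}{1-\beta}\,\mathbb E\big[(J/\kappa)\mathbf 1_{\mathcal B^c}\mathbf 1\{\psi\in F\}\big],$$

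which is within total variation $\beta$ of $\mu_\rho$. Given the set of accepted indices, their states are independent with this law.

Each index is accepted with probability $(1-\beta)/(1+4\theta)$. The expected number accepted is therefore at least $(1+\theta)s+p/2$. By the Chernoff bound, fewer than $s$ are accepted with probability at most $e^{-c\theta^2p}\le\epsilon/4$. The total error is at most $s\beta+\epsilon/4\le\epsilon/2$. ∎

### Realizing the Source at Low Rank

We now imitate the source using copies of $\rho$. Fix $m\ge1$ and draw $G=(G_1,\dots,G_S)$, where each $G_j\in\mathbb C^{m\times p}$ has independent standard complex Gaussian entries. To a probe $h=(j,z)$ we associate the vector $g_h=G_jz$.

The *load* of a round is $\|\sum_hg_hg_h^\dagger\|$, where the sum is over the probes of that round. For given probes, the load depends on $G$ only through $G^\dagger G$. For a large constant $C_1$, define

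$$u_m=C_1p^6(Sp+m),\qquad w_m=\frac{\kappa}{(1-\theta)^2}\Big((1+5\theta)S+\frac m{\theta^2}\Big),\qquad t_m=u_m+w_m.$$

**Protocol $\mathcal P_m$.**

1. Take a $\operatorname{Poisson}(t_m)$ number of input copies. Apply the channel of Fact 2 with purifying dimension $m$.
2. Give the two rounds *budgets* $u_m$ and $w_m$. Assign each output pair independently to a round, with probabilities proportional to the budgets.
3. Draw $G$ and run Algorithm 1, answering its probes as follows.
   - *Abort rule.* If the first load exceeds $u_m$, or the second exceeds $w_m$, stop and output a fixed state.
   - Otherwise, in a round with budget $b$, measure each purifying register with the effects $\bar g_h\bar g_h^{\dagger}/b$ and one complementary effect. The data registers with outcome $h$ form the answer to probe $h$.

We also need to evaluate protocols on unnormalized operators. A *protocol of intensity $t$* is a sequence of channels $\Lambda_n$ on $H^{\otimes n}$, $n\ge0$, with a common output space. For $A\ge0$ its output is

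$$\Lambda[A]=e^{-t\operatorname{tr}A}\sum_{n\ge0}\frac{t^n}{n!}\Lambda_n(A^{\otimes n}).$$

This is the result of supplying $\operatorname{Poisson}(t\operatorname{tr}A)$ copies of $A/\operatorname{tr}A$. By discarding inputs independently, a protocol can be given any larger intensity without changing $\Lambda[A]$.

Suppose that $A=YY^\dagger\neq0$ with $Y\in\mathbb C^{N\times m}$, and condition on $G$ and on the unitary $U$ in Fact 2. A round with budget $b$ then receives $\operatorname{Poisson}(b\operatorname{tr}A)$ pairs, independently of the other round. Each pair gives outcome $h$ with probability $\|YUg_h\|^2/(b\operatorname{tr}A)$, and this leaves its data register in the state proportional to $YUg_h$.

By Poisson splitting, until it aborts, $\mathcal P_m$ answers probes exactly as the ideal source does with

$$X_j=YUG_j.\tag{2}$$

These matrices have the required Gaussian law. The same conclusion holds with any larger budgets.

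The next lemma bounds the probability of aborting, whatever the input state is.

**Lemma 2.** *Let the unitaries $W_j$ depend arbitrarily on $G$ and on further randomness, and let the phases $\xi_j$ be independent of both. With probability at least $1-2e^{-m}$, the first load is at most $u_m$ and the second is at most $w_m$.*

*Proof.* We have $\sum_{a,b,l}(e_a+i^le_b)(e_a+i^le_b)^\dagger=8pI$, so the first load equals $8p^6\|G\|^2$. The Gaussian matrix bound gives $\|G\|^2\le C(Sp+m)$ except with probability $e^{-m}$.

The second load is $\kappa\|M\|^2$, where $M$ has columns $G_jz_j$. Fix a unit vector $x\in\mathbb C^m$ and put

$$\gamma_j=\|x^\dagger G_j\|^2,\qquad Z_j=|x^\dagger G_jz_j|^2.$$

The $\gamma_j$ are independent $\operatorname{Gamma}(p,1)$ variables. Given $G$ and the $W_j$, the $Z_j$ are independent and satisfy $Z_j\le\gamma_j$.

Moreover, $Z_j=|\sum_ad_a\xi_{j,a}|^2$ for coefficients with $\sum_a|d_a|^2=\gamma_j/p$. Thus, for each integer $q\ge0$,

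$$\mathbb E_\xi Z_j^q=\sum_{q_1+\dots+q_p=q}\binom{q}{q_1,\dots,q_p}^2\prod_a|d_a|^{2q_a}\le q!\,(\gamma_j/p)^q.$$

If $\theta\gamma_j/p\le1/2$, we sum these moments to bound $\mathbb E_\xi e^{\theta Z_j}$. Otherwise we use $Z_j\le\gamma_j$. In both cases,

$$\mathbb E_\xi e^{\theta Z_j}\le1+\frac{\theta\gamma_j}p+2\Big(\frac{\theta\gamma_j}p\Big)^2+e^{\gamma_j/2-p/(8\theta)}.$$

The right side does not involve $W_j$. For $\theta\le1/100$, its expectation is at most

$$1+\theta+4\theta^2+\big(2e^{-1/(8\theta)}\big)^p\le e^{\theta+5\theta^2}.$$

Markov's inequality now gives

$$\Pr\big(\|x^\dagger M\|^2>(1+5\theta)S+m/\theta^2\big)\le e^{-m/\theta}.$$

Take a $\theta$-net of the unit sphere with at most $(3/\theta)^{2m}$ points. The maximum of $\|x^\dagger M\|$ over the net is at least $(1-\theta)\|M\|$. Since $(3/\theta)^{2m}e^{-m/\theta}\le e^{-m}$, a union bound completes the proof. ∎

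### Removing the Rank Assumption

The behavior of a protocol on low-rank inputs nearly determines its behavior on all inputs.

**Lemma 3.** *Let $\Lambda,\Lambda'$ be protocols of intensity $t$ with $\Lambda[A]=\Lambda'[A]$ for every $A\ge0$ of rank at most $m$. Then, for every state $\rho$,*

$$\frac12\big\|\Lambda[\rho]-\Lambda'[\rho]\big\|_1\le\frac{t^{m+1}}{((m+1)!)^2}.$$

*Proof.* Put $\Delta_n=\Lambda_n-\Lambda_n'$. Scaling $A$ and comparing power series coefficients gives $\Delta_n((YY^\dagger)^{\otimes n})=0$ for all $Y\in\mathbb C^{N\times m}$. This is a polynomial identity in $Y$ and $\bar Y$, so it remains true when they are treated as independent variables. Hence $\Delta_n(B^{\otimes n})=0$ for every matrix $B$ of rank at most $m$.

The span of these operators $B^{\otimes n}$ is a two-sided ideal of the algebra in Fact 1(a). It is therefore a sum of full blocks. By Fact 1(b), it contains every block of height at most $m$.

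Consequently, $\Delta_n$ annihilates the part of $\rho^{\otimes n}$ in those blocks. The remaining part is positive and has trace $\Pr(\operatorname{ht}(\lambda)>m)$.

Any fixed $m+1$ letters of an i.i.d. word are strictly decreasing with probability at most $1/(m+1)!$. By Fact 1(d),

$$\frac12\|\Delta_n(\rho^{\otimes n})\|_1\le\binom n{m+1}\frac1{(m+1)!}.$$

For $n\sim\operatorname{Poisson}(t)$ we have $\mathbb E\binom n{m+1}=t^{m+1}/(m+1)!$, which gives the claim. ∎

Lemma 3 cannot compare $\mathcal P_m$ directly with $\mathcal P_N$, because the intensity of $\mathcal P_N$ is too large. We therefore increase the purifying dimension one step at a time.

**Lemma 4.** *Suppose that $t_m\le m^2/25$ for all $m\ge m_0$. For every state $\rho$, the output $\mathcal P_{m_0}[\rho]$ is within $12e^{-m_0}$ of the output of Algorithm 1 on the ideal source with $A=\rho$.*

*Proof.* Fix $m\ge m_0$. We pass from $\mathcal P_m$ to $\mathcal P_{m+1}$ through two intermediate protocols, $\mathcal Q$ and $\mathcal Q'$.

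Both draw a Gaussian matrix $G'$ with $m+1$ rows and let $G$ consist of its first $m$ rows. Both have intensity $t_{m+1}$ and budgets $u_{m+1},w_{m+1}$. Both purify with dimension $m$ and build their measurements from $G$. They differ only in the abort rule:

- $\mathcal Q$ compares the loads of $G$ with $u_m,w_m$.
- $\mathcal Q'$ compares the loads of $G'$ with $u_{m+1},w_{m+1}$.

The budgets increase with $m$, and deleting a row cannot increase a load. The measurements are therefore valid in both protocols.

*From $\mathcal P_m$ to $\mathcal Q$.* On inputs of rank at most $m$, both realize (2) with the same abort rule, so their outputs agree exactly. We regard both as having intensity $t_{m+1}$. Lemma 3 bounds their distance on $\rho$ by

$$\frac{t_{m+1}^{m+1}}{((m+1)!)^2}\le(e^2/25)^{m+1}\le e^{-m}.$$

*From $\mathcal Q$ to $\mathcal Q'$.* On any input, these perform the same operations until one of the two abort rules applies. By Lemma 2, applied to $G$ and to $G'$, their distance is at most $4e^{-m}$.

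*From $\mathcal Q'$ to $\mathcal P_{m+1}$.* Let $A=YY^\dagger$ with $Y\in\mathbb C^{N\times m}$, and let $Y'=(Y\ \ 0)$ have one extra zero column. By (2), the hidden matrix $X=(X_1,\dots,X_S)$ equals $Y'(U\oplus1)G'$ in $\mathcal Q'$. In $\mathcal P_{m+1}$ it equals $Y'U'G'$. Here $U$ and $U'$ are Haar unitaries independent of $G'$.

In both protocols, the output, including aborts, is the same function of the pair $(X,G'^\dagger G')$. By unitary invariance of $G'$, this pair has the law of $(Y'G',G'^\dagger G')$ in both cases. The protocols thus agree exactly at rank at most $m$, and Lemma 3 bounds their distance on $\rho$ by $e^{-m}$.

It follows that $\mathcal P_m[\rho]$ and $\mathcal P_{m+1}[\rho]$ are within $6e^{-m}$. At $m=\max\{m_0,N\}$, equation (2) applies to $\rho$ itself, so $\mathcal P_m$ differs from the ideal experiment only by aborting. The total distance is at most

$$6\sum_{m\ge m_0}e^{-m}+2e^{-m_0}\le12e^{-m_0}.\qquad∎$$

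**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $\eta,\epsilon\in(0,1/2]$ and*

$$k\ge k_0:=\Big\lceil\big(C\eta^{-2}\log(s|\mathcal Y|/\epsilon)\big)^8\Big\rceil.$$

*In every dimension $N$, there is an $(s,k,\epsilon)$-replicator whose number of inputs satisfies*

$$n\le(1+\eta)\,sk+\frac{Ck^2}{\pi\eta^5}.$$

*Proof.* We begin without labels and assume (1). Then $p^7\le\theta k$. For $m\ge p$ we also have $S\le(1+6\theta)s+2m$, and hence

$$t_m\le(1+C\theta)sk+Ckm/\theta^2.$$

Lemma 4 therefore applies with $m_0=\lceil C_2(\sqrt{sk}+k/\theta^2)\rceil$, for a large constant $C_2$.

Run $\mathcal P_{m_0}$ from a supply of $\lceil(1+\theta)t_{m_0}\rceil$ copies, and output a fixed state if the supply is too small. Since $m_0,t_{m_0}\ge p$, Lemmas 1 and 4 bound the error by

$$\epsilon/2+12e^{-m_0}+e^{-\theta^2t_{m_0}/3}\le\epsilon.$$

Because $k\sqrt{sk}/\theta^2\le\theta sk+k^2/\theta^5$, the number of copies is at most

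$$(1+C\theta)sk+Ck^2/\theta^5.\tag{3}$$

We now restore the labels. Put $\epsilon'=\epsilon/(3|\mathcal Y|)$ and $p=\lceil C_0\theta^{-2}\log(s/\epsilon')\rceil$. Use the labels of the first $s$ inputs as the output labels, and let $s_y$ count the occurrences of $y$ among them. Take

$$n'=\big\lceil(1+C_3\theta)sk+C_3k^2/(\pi\theta^5)\big\rceil$$

further inputs, and let $n_y$ be the number of these with label $y$.

By Chernoff bounds, except with probability $2|\mathcal Y|\epsilon'$, every label satisfies

$$s_y\le(1+\theta)\pi_ys+p\qquad\text{and}\qquad n_y\ge(1-\theta)\pi_yn'.$$

For a large constant $C_3$, the number $n_y$ is then at least (3) with $s_y$ in place of $s$.

Given all the labels, the further inputs are in the state $\bigotimes_y\rho_y^{\otimes n_y}$. Apply the unlabelled construction to each label with $s_y\ge1$, using error $\epsilon'$ and the same $p$. Place the resulting groups at the positions that carry that label.

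The measure $\mu_{\rho_y}$ does not depend on $s_y$. Let $D'$ draw $y$ with probability $\pi_y$ and then draw $\psi\sim\mu_{\rho_y}$. This distribution is pure and equivalent to $D$, and the output is within $3|\mathcal Y|\epsilon'=\epsilon$ of $\omega_k(D')^{\otimes s}$.

Finally, the first $s$ inputs number at most $\theta sk$. Taking $\theta=c\eta$ for a small constant $c$ gives the stated bound, and $k\ge k_0$ ensures that $k\ge p^8$. ∎

## 4 Discussion and Analysis

### Training without Replicas

Fix a class $\mathcal C$ of predictors, for example all parameter settings of a QNN. Let $\mathcal D$ be a family of distributions that is closed under equivalence and has label probabilities at least $\pi$. It may be the family of all such distributions. A learner is *$\alpha$-successful* on $D$ if it outputs a description of some $M\in\mathcal C$ with $L_D(M)\le\inf_{\mathcal C}L_D+\alpha$.

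**Corollary 1.** *Suppose that a learner using $s$ samples with $k$ replicas each is $\alpha$-successful with probability at least $1-\delta$ on every pure $D\in\mathcal D$. Let $\eta,\epsilon,k_0$ be as in Theorem 1, and put $\bar k=\max\{k,k_0\}$. Then a learner using at most*

$$(1+\eta)s\bar k+\frac{C\bar k^2}{\pi\eta^5}$$

*unreplicated samples, processed jointly, is $\alpha$-successful with probability at least $1-\delta-\epsilon$ on every $D\in\mathcal D$.*

*Proof.* Apply Theorem 1 with $\bar k$, discard the surplus replicas, and run the given learner. Its input is within $\epsilon$ of replicated data from a pure $D'\in\mathcal D$, and $L_{D'}=L_D$. ∎

The comparison in [13] fixes the total number of copies. Corollary 1 extends that comparison to all procedures. For fixed $\pi,\eta,\epsilon$ and $k_0\le k=o(s)$, replication saves at most a factor $1+\eta+o(1)$. For arbitrary $s$ and $k$, a budget of $B=sk$ replicated copies can be replaced by $O(B^2)$ unreplicated ones.

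### A Problem on Which Replicas Help

Replicas of one pure sample reveal a vector in the support of the average state. The next lemma shows that finding such a vector is much harder without them.

**Lemma 5.** *Let $r\ge4$ and $N=32r$, and let $P$ be a Haar-random projector of rank $r$. If $n\le r^2/22$, every measurement on $(P/r)^{\otimes n}$ that outputs a unit vector $v$ satisfies $\Pr(\langle v|P|v\rangle\ge1/2)\le1/4$.*

*Proof.* The input is block diagonal in $\lambda$, so we may assume that $\lambda$ is measured first. The operator $\mathbb EP^{\otimes n}$ commutes with permutations and with every $U^{\otimes n}$. By Fact 1(b), it equals $f_\lambda I$ on block $\lambda$.

Consider an effect $F$ supported on block $\lambda$, with output $v$. Its probability is $r^{-n}f_\lambda\operatorname{tr}F$. By Fact 1(c), the operator $F\otimes|v\rangle\langle v|$ is supported on diagrams that have one additional box $(i,j)$.

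This box satisfies $-N<j-i\le\lambda_1$, and $x\mapsto(r+x)/(N+x)$ is increasing for $x>-N$. Hence

$$\mathbb E\big[\operatorname{tr}(FP^{\otimes n})\langle v|P|v\rangle\big]
=\operatorname{tr}\big[(F\otimes|v\rangle\langle v|)\,\mathbb EP^{\otimes(n+1)}\big]
\le\frac{r+\lambda_1}{N+\lambda_1}\,f_\lambda\operatorname{tr}F.$$

Dividing by $r^n$ and summing or integrating over the outcomes gives

$$\mathbb E\langle v|P|v\rangle\le\mathbb E\,\frac{r+\lambda_1}{N+\lambda_1}\le\frac1{16}+\Pr(\lambda_1\ge r).$$

By Fact 1(d) and a union bound over subsequences,

$$\Pr(\lambda_1\ge r)\le\binom nr\binom{2r-1}{r}r^{-r}\le\Big(\frac{4en}{r^2}\Big)^r\le2^{-r}\le\frac1{16}.$$

Markov's inequality finishes the proof. ∎

Consider $d\ge7$ qubits, with $N=2^d$ and $r=N/32$. Take labels $\pm$ and the 0–1 loss. The network applies a trainable $d$-qubit unitary and predicts $+$ exactly when all qubits read zero. Its predictors are thus the measurements with $M_+=|v\rangle\langle v|$.

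Let $\mathcal D$ consist of all distributions with uniform labels, $\rho_-=I/N$, and $\rho_+=P/r$ for some projector $P$ of rank $r$. This family is closed under equivalence.

**Theorem 2.** *For this network and family, let $\alpha=8/N$.*

*(a) A learner using three samples with $16N$ replicas each is $\alpha$-successful with probability at least $3/4$ on every pure $D\in\mathcal D$.*

*(b) Every learner using at most $r^2/22=\Theta(N^2)$ unreplicated samples is $\alpha$-successful with probability at most $1/4$ on some pure $D\in\mathcal D$. This holds even with joint measurements.*

*Proof.* The excess risk of $v$ is $(1-\langle v|P|v\rangle)/(2r)$. Success is therefore equivalent to $\langle v|P|v\rangle\ge1/2$.

For (a), some sample has label $+$ with probability $7/8$. Its state lies in the range of $P$ almost surely. Apply the estimator of Fact 3 to its replicas. The mean infidelity is at most $1/16$, so the squared overlap is at least $1/2$ except with probability $1/8$.

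For (b), a set of $n$ labelled unreplicated samples can be simulated from $n$ copies of $P/r$, so Lemma 5 applies. Every equivalence class contains a pure distribution, and all its members give the same unreplicated input. ∎

The quadratic term in Corollary 1 is thus unavoidable, even if the new learner may be designed from scratch.

### Optimality of the Conversion

**Theorem 3.** *Let $N\ge3sk$ and $\epsilon\le1/4$. Every $(s,k,\epsilon)$-replicator has*

$$n\ge\max\{sk,\ ck^2\}$$

*inputs, where $c>0$ is an absolute constant. If $|\mathcal Y|\ge2$ and $s\ge3/\pi$, it also has $n\ge ck^2/\pi$ inputs.*

*Proof.* For the first two bounds, take the labels to be uniform and independent of the states.

First let every input be the same unknown pure state $\psi$. An equivalent distribution must be concentrated on $\psi$. The replicator therefore passes the test $\psi^{\otimes sk}$ with probability at least $3/4$. If $n<sk$, Fact 3 bounds the Haar average of this probability by $sk/(N+sk-1)\le1/3$. Hence $n\ge sk$.

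For $k<2048$, the remaining bounds follow from $n\ge sk$ by taking $c$ small. Assume that $k\ge2048$, put $r=\lfloor k/512\rfloor$, and work in a fixed subspace of dimension $32r$.

Let the average input be $P/r$, with $P$ as in Lemma 5. Every equivalent pure distribution is supported on the range of $P$. Apply the estimator of Fact 3 for this subspace to the first output group, completing the measurement arbitrarily outside its domain. Since $k\ge16\cdot32r$, we obtain $\langle v|P|v\rangle\ge1/2$ with probability at least $7/8-\epsilon>1/4$. Lemma 5 gives $n>r^2/22$.

For the last bound, give one label probability $\pi$ and average state $P/r$. Give the other labels equal probabilities and a known state. Suppose that $\pi n\le r^2/176$. By Markov's inequality, $\lfloor r^2/22\rfloor$ copies of $P/r$ suffice to simulate the input, except with probability $1/8$.

The ideal output contains a group with the chosen label except with probability $(1-\pi)^s\le e^{-3}$. Estimating the first such group succeeds with probability at least

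$$1-\frac18-\epsilon-e^{-3}-\frac18>\frac14.$$

This contradicts Lemma 5. ∎

For fixed $\pi$, with $\epsilon\le1/4$, $N\ge3sk$ and $k\ge k_0$ (taking $\eta=1/2$), Theorems 1 and 3 show that the optimal number of inputs is $\Theta(sk+k^2)$.

## Concluding Remarks

We have shown that the removal of sample replication, carried out in [13] for one gradient method, extends to every training procedure when the label probabilities are bounded below. Above a polylogarithmic threshold on $k$, each replica costs about one fresh sample, and the whole data set incurs one additional cost of order $k^2$. In high dimension, neither cost can be avoided.

Three questions remain. First, our replicator processes its samples jointly through one call to the purification channel, and we do not know the value of replicas to learners without quantum memory. Second, Theorem 2 uses a promise family and a small target excess risk, so it leaves open whether replicas help in distribution-free learning at constant accuracy. Third, we have not determined the best constant in front of $k^2$, or whether the threshold $k_0$ can be removed.
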